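# The Augmented Parameter Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik's filter learns static parameters at constant cost per step when their conditional posterior has a sufficient statistic of fixed dimension. For other models, the extended parameter filter of Erol et al. (2013) substitutes a log-polynomial approximation. We show that no approximation is needed. Whenever the log transition density has four derivatives bounded in the parameter, explicit auxiliary variables make the conditional likelihood *exactly* log-polynomial. For $d$ parameters with a Gaussian prior, a Kalman filter that stores $d+1$ numbers suffices. The price is the Fisher information that the auxiliary variables carry about the parameter, and we determine its least possible order after $T$ steps. Under conditions that we verify for the sinusoidal model of Erol et al., it is $T$ for degree two, $\log T$ for degree four, and constant for degree six or more. On worst-case trajectories it is $T^{2/M}$ for even degree $M$.

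## 1 Introduction

A particle filter tracks the hidden state of a temporal model at a fixed cost per observation. It handles an unknown static parameter $\theta$ much less well, because resampling discards parameter values and nothing replaces them. One remedy is to redraw $\theta$ in each particle from the *Gibbs density* $p(\theta\mid x_{0:T})$, where $x_{0:T}$ is the particle's state trajectory (Gilks and Berzuini, 2001). In general this requires the whole trajectory. Storvik (2002) observed that a sufficient statistic of fixed dimension, when there is one, reduces the cost to a constant.

Erol et al. (2013) identified a class of *separable* systems that have such statistics. For the remaining systems, their extended parameter filter (EPF) accumulates Taylor coefficients, and its guarantee requires the order of the expansion to tend to infinity. Later recursive methods for general models also approximate. They use polynomials (Huggins et al., 2017), moment matching (Erol et al., 2016), or a jitter that vanishes as the number of particles grows (Crisan and Míguez, 2018).

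Auxiliary variables are known to restore sufficient statistics in special models (Carvalho et al., 2010). Exact constructions cover, for example, logistic likelihoods (Polson et al., 2013) and likelihoods built from completely monotone functions (Galy-Fajou et al., 2020). They rely on the parameter entering through a linear predictor, and do not cover a transition function such as $\sin(\theta x)$. The generic construction of Vono et al. (2021) is exact only in a limit. Firefly Monte Carlo (Maclaurin and Adams, 2014) is exact, but returns to individual data points.

We ask whether *every* smooth system acquires log-polynomial sufficient statistics once auxiliary variables are allowed, and at what price. The first answer is yes. The price is that auxiliary variables are informative about $\theta$, so conditioning on them restricts the redrawn value. We call their Fisher information the *leak*. Under the assumptions of Section 4, we prove the following.

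| Degree $M$ | Least mean leak | Mean KL divergence from the Gibbs density, for our filter | Least worst-case leak |
|---|---|---|---|
| $2$ | $\Theta(T)$ | $O(1)$ | $\Theta(T)$ |
| $4$ | $\Theta(\log T)$ | $O(T^{-1}\log T)$ | $\Theta(T^{1/2})$ |
| $6,8,\dots$ | $\Theta(1)$ | $O(T^{-1})$ | $\Theta(T^{2/M})$ |

In every row the filter targets the true posterior. The KL column measures only how far its redraw is from an independent Gibbs draw. The lower bounds apply to all augmentations of the given degree, including adaptive ones.

Section 2 defines augmentations and their leak. Section 3 presents the filter, Section 4 bounds the leak, and Section 5 treats the three models of Erol et al. Proofs are in the appendices.

## 2 Background

### 2.1 State-space model and Gibbs density

The parameter $\theta\in\mathbb R^d$ has prior density $\pi$ and is independent of $x_0$. The states form a Markov chain with positive transition density $p(x_t\mid x_{t-1},\theta)$. The observations have a known sensor density $p(y_t\mid x_t)$. With $\ell_t(\theta)=\log p(x_t\mid x_{t-1},\theta)$, the Gibbs density is
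$$p_T(\theta)\propto \pi(\theta)\exp\sum_{t=1}^T\ell_t(\theta).$$

We call the system **$k$-smooth** if $\ell_t\in C^k(\mathbb R^d)$ and there is a known function $b_t=b(x_{t-1},x_t)\ge1$ such that, in operator norm,
$$\|D^j\ell_t(\theta)\|\le b_t^{\,j}\qquad(1\le j\le k,\ \theta\in\mathbb R^d).$$
The function $b$ may be unbounded in the states.

### 2.2 Separability by augmentation

If each $\ell_t$ is a polynomial of degree at most $M$, Storvik's filter need only store the coefficients of their sum. The EPF forces this form by truncating $\ell_t$. We obtain it by enlarging the model.

**Definition 1.** An *augmentation of degree $M$* draws a variable $z_t$ after each $x_t$, from a density $q_t(z\mid\theta)$, in such a way that
$$Q_t(\theta)=\ell_t(\theta)+\log q_t(z_t\mid\theta)$$
is always a polynomial in $\theta$ of degree at most $M$. Both $q_t$ and its $\sigma$-finite reference measure may depend measurably on the history $\mathcal H_t=(x_{0:t},z_{1:t-1})$. The reference measure does not depend on $\theta$. The variables $z_t$ do not affect later states or observations.

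An augmentation leaves the joint law of the parameter, states and observations unchanged. With $S_T=\sum_{t\le T}Q_t$, Bayes' rule gives
$$\hat p_T(\theta):=p(\theta\mid x_{0:T},z_{1:T})\propto\pi(\theta)e^{S_T(\theta)}. \tag{1}$$
So the $\binom{d+M}{M}-1$ non-constant coefficients of $S_T$ are exactly sufficient. Averaging $\hat p_T$ over $z_{1:T}$ given $x_{0:T}$ returns $p_T$.

Exactness alone is not enough. An auxiliary variable that nearly revealed $\theta$ would prevent the redraw from moving it.

**Definition 2.** The *leak* of an augmentation is
$$J_T(\theta,x_{0:T})=\mathbb E\Big[\Big|\sum_{t\le T}\nabla_\theta\log q_t(z_t\mid\theta)\Big|^2\ \Big|\ \theta,x_{0:T}\Big].$$
The *mean leak* $\bar J_T$ is its expectation under the model.

Equivalently, $\bar J_T=\mathbb E\int\hat p_T\,|\nabla\log(\hat p_T/p_T)|^2$. This is the missing information by which augmentations are compared in the EM literature (Meng and van Dyk, 1997). In a regular model, the states themselves carry information of order $T$. Throughout, $M\ge2$ is even.

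## 3 The augmented parameter filter

### 3.1 Degree two: a Kalman filter in parameter space

Call a positive function $F\in C^4(\mathbb R^d)$ **$B$-tame** if $|\partial_v^jF|\le B^jF$ for $1\le j\le4$ and all unit vectors $v$. Such a function is exactly a mixture of Gaussians.

**Lemma 1.** *Let $F$ be $B$-tame with $B>0$, and put $\kappa=4dB^2$ and*
$$G=F-\frac{\Delta F}{\kappa}+\frac{\Delta^2F}{4\kappa^2}.$$
*For every $\theta$,*
$$g_F(u,s\mid\theta)=\kappa^2se^{-\kappa s}\,N(u;\theta,sI)\,\frac{G(u)}{F(\theta)} \tag{2}$$
*is a positive probability density on $\mathbb R^d\times(0,\infty)$. It is at most four times the density of the proposal*
$$s\sim\mathrm{Gamma}(\text{shape }2,\ \text{rate }3\kappa/4),\qquad u\mid s\sim N\big(\theta,\tfrac{2d}{2d-1}\,sI\big).$$
*In particular, $\mathbb E[1/s]\le12dB^2$ under $g_F$.*

Inverting a convolution by a differential operator is classical (Hirschman and Widder, 1955). Exact positive expansions in a conjugate family also underlie Bernoulli factories (Keane and O'Brien, 1994). The features needed here are that the expansion is explicit, that its mean precision is finite, and that rejection sampling takes at most four proposals on average in any dimension.

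The $j$-th directional derivative of $e^{\ell_t}$ is bounded by $b_t^je^{\ell_t}$ times the Bell number $1$, $2$, $5$ or $15$. Hence $F=e^{\ell_t}$ is $2b_t$-tame. For $M=2$ we draw $z_t=(u_t,s_t)$ from $g_F$. The denominator of (2) cancels the likelihood, leaving
$$Q_t(\theta)=\text{const}-\frac{|\theta-u_t|^2}{2s_t}. \tag{3}$$
This is the Kalman update for an observation $u_t$ of $\theta$ with noise covariance $s_tI$. The sufficient statistic is $\big(\sum_t1/s_t,\ \sum_tu_t/s_t\big)$.

### 3.2 Higher degrees

For $M\ge4$, most of the likelihood can be absorbed into a polynomial directly. Fix an *anchor* $m\in\mathbb R^d$ and a *radius* $\rho\in(0,1]$. Let $\mathcal T_m\ell_t$ be the Taylor polynomial of $\ell_t$ at $m$, of degree $M-1$. By Taylor's theorem,
$$P(\theta)=\mathcal T_m\ell_t(\theta)-b_t^M|\theta-m|^M-\rho^M \tag{4}$$
lies strictly below $\ell_t$.

**Lemma 2.** *For an $M$-smooth system, the remainder $R=e^{\ell_t}-e^P$ is $(10Mb_t/\rho)$-tame.*

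We toss a coin with heads probability $e^{P(\theta)-\ell_t(\theta)}$.

- On heads, we draw nothing more, and $Q_t=P$.
- On tails, we draw $(u_t,s_t)$ from $g_R$, and $Q_t$ is given by (3).

The coin is that of Firefly Monte Carlo, and Taylor bounds about a nearby point are standard in subsampling MCMC (Bardenet et al., 2017; Cornish et al., 2019). Firefly retains the data point after a tails outcome. Lemmas 1 and 2 let us discard it.

We use either of two rules for the anchor. In both, a newly drawn anchor is part of $z_t$.

- **Posterior anchors.** At each time $t$, put $\rho=t^{-1/2}$ and draw $m$ afresh from $\hat p_{t-1}$. Given the history, this draw is independent of $\theta$ and contributes nothing to $Q_t$.
- **Noisy anchors.** At times $t=1,2,4,\dots$, put $\rho=t^{-1/M}$, draw $m\sim N(\theta,\rho^2I)$, and add $-|\theta-m|^2/(2\rho^2)$ to $Q_t$. At other times, keep $m$ and $\rho$.

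### 3.3 The filter

**Algorithm 1 (augmented parameter filter).** Initialize $N$ independent particles with $x_0\sim p(x_0)$, $\theta\sim\pi$ and $S=0$. At each time $t$, apply steps 1–4 to each particle, and then apply step 5.

1. Redraw $\theta$ from the density proportional to $\pi e^S$, or apply a Markov kernel that leaves this density invariant.
2. Draw $x_t\sim p(\cdot\mid x_{t-1},\theta)$.
3. Draw $z_t$ as in Section 3.1 or 3.2, and add $Q_t$ to $S$.
4. Assign the weight $p(y_t\mid x_t)$.
5. Resample the particles multinomially.

**Theorem 1.** *Let the system be $\max(M,4)$-smooth.*

*(a) The rules above define an augmentation of degree $M$. Given the anchor, step 3 uses an expected number of elementary operations and derivative evaluations bounded in terms of $d$ and $M$ alone.*

*(b) Fix $y_{1:T}$, and suppose each $p(y_t\mid\cdot)$ is positive and bounded. The product over time of the average weights is an unbiased estimate of $p(y_{1:T})$. For bounded measurable $\varphi$, the particle average of $\varphi(x_T,\theta)$ converges to $\mathbb E[\varphi(x_T,\theta)\mid y_{1:T}]$ with mean squared error $O(1/N)$.*

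For $M=2$ and a Gaussian prior, step 1 is a Gaussian draw. With noisy anchors, a single Metropolis–Hastings move in step 1 preserves exactness. Posterior anchors require an exact draw from a density of the form (1). The pseudocode of the EPF uses the same fixed-dimensional operation, and we do not analyze its cost.

## 4 The information leaked by an augmentation

### 4.1 Typical trajectories

Expectations here are under the model, with $\theta\sim\pi$. Equivalently, the trajectory is drawn from the filter's target, and we then average over the observations. We use three conditions.

- **(A1)** For every $n$, $\sup_t\mathbb E\,b_t^n<\infty$.
- **(A2)** For every $n$ and all $t\ge0$, $\mathbb E\big|\theta-\mathbb E[\theta\mid x_{0:t}]\big|^n\le C_n(1+t)^{-n/2}$.
- **(A3)** The prior is positive and $C^1$, with finite Fisher information. For some $\gamma>0$ and all $t$, $\Pr\big(|\partial_1^{M+1}\ell_t(\theta)|\ge\gamma\big)\ge\gamma$.

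Condition (A2) is concentration at the usual parametric rate. The second part of (A3) says that $\ell_t$ is not already a polynomial of degree $M$. Put
$$\omega_M(T)=\sum_{t=1}^Tt^{1-M/2}.$$
This is of order $T$ for $M=2$, $\log T$ for $M=4$, and $1$ for $M\ge6$.

**Theorem 2.** *Let the system be $\max(M,4)$-smooth and satisfy (A1) and (A2). The augmentation of Section 3, with posterior anchors if $M\ge4$, satisfies*
$$\bar J_T\le C\,\omega_M(T),\qquad \mathbb E\big[D_{KL}(p_T\|\hat p_T)+D_{KL}(\hat p_T\|p_T)\big]\le C\,\frac{\omega_M(T)}{T},$$
*with $C$ independent of $T$.*

At degree six, the auxiliary variables of an arbitrarily long run are therefore worth only a bounded number of observations. No construction has a smaller order of leak.

**Theorem 3.** *Let the system be $(M+2)$-smooth and satisfy (A1) and (A3). There is $c>0$ such that every augmentation of degree $M$ satisfies*
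$$\bar J_T\ge c\,\omega_M(T)\qquad\text{for all }T\ge1.$$

The obstruction is positivity. If $z_t$ says little about $\theta$ on a short interval, then $Q_t$ must follow $\ell_t$ closely there, up to a constant. A polynomial of even degree that does so overshoots $\ell_t$ on one side of the interval. The other components of a positive mixture cannot cancel this excess.

### 4.2 Arbitrary trajectories

Noisy anchors need neither identifiability nor a correctly specified model.

**Theorem 4.** *(a) For a $\max(M,4)$-smooth system, the augmentation of Section 3, with noisy anchors if $M\ge4$, satisfies*
$$J_T(\theta,x_{0:T})\le C_{d,M}\sum_{t=1}^Tb_t^{M+2}\,t^{2/M-1}$$
*for every $\theta$ and every trajectory. If the $b_t$ are bounded, this is $O(T^{2/M})$.*

*(b) Fix a trajectory with $\ell_t\in C^{M+1}$. Suppose $|\partial_1^{M+1}\sum_{t\le T}\ell_t|\ge\gamma T$ on a segment of length $2a$ parallel to the first axis. If $T\ge(2/a)^M$, then every augmentation of degree $M$ satisfies*
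$$\sup_\theta J_T(\theta,x_{0:T})\ge c_M\min(1,\gamma a)\,T^{2/M}.$$

## 5 Examples

### 5.1 Sinusoidal model

Let $x_t=\sin(\theta x_{t-1})+\xi_t$, where $x_0$ and the $\xi_t$ are independent standard normals and $\pi=N(0,\tau^2)$. Erol et al. (2013, 2016) use this transition as an example beyond the reach of Storvik's filter.

**Proposition 1.** *The sinusoidal model is $k$-smooth for every $k$, with $b_t=1+(2+|x_t|)|x_{t-1}|$. It satisfies (A1), (A2) and, for every even $M$, (A3).*

So two running sums give an exact filter, with mean leak $\Theta(T)$. Four give $\Theta(\log T)$, and six give $\Theta(1)$. Each rate is optimal for its degree. The constant trajectory $x_t=1$ meets the hypotheses of both parts of Theorem 4, so the exponent $2/M$ is attained as well.

### 5.2 Cauchy dynamical system

Here $\ell_t(\theta)=\text{const}-\log\big(1+(x_t-\theta x_{t-1})^2\big)$, and $|\ell_t^{(j)}|\le2(j-1)!\,|x_{t-1}|^j$. For $k\ge2$ the system is $k$-smooth with $b_t=1+k|x_{t-1}|$, so Theorems 1 and 4(a) apply. The classical normal scale mixture gives another exact augmentation of degree two. Condition (A1) fails, and we claim no rate for the mean leak.

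### 5.3 Smooth transition autoregression

The transition mean is $x\{0.9-0.8\,\sigma(\theta_1x-\theta_2)\}$, where $\sigma$ is the logistic function, and the noise is standard normal. Here $\theta_1$ is the slope and $\theta_2$ is the slope times the threshold.

All derivatives of $\sigma$ are bounded, so the system is $k$-smooth with $b_t=C_k(1+|x_{t-1}|+|x_t|)^3$. The mean is at most $0.9|x|$ in modulus, which gives (A1) when $x_0$ has all moments. Three running sums therefore give an exact filter. At degree $M$, Theorem 4(a) gives $\bar J_T=O(T^{2/M})$ for any prior.

## 6 Conclusion

Smooth non-separable models have exact sufficient statistics of fixed dimension once auxiliary variables are admitted. The polynomial degree then controls only the leak, and we have found its optimal order at every even degree.

Two limitations remain. Like Storvik's filter and the EPF, our filter carries statistics along particle paths and is subject to path degeneracy (Kantas et al., 2015), so the constant in Theorem 1(b) depends on $T$. Our constants are also conservative, and we have not evaluated the filter experimentally.

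# Appendices

Positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $M$ and, where (A1)–(A3) are assumed, the constants in those conditions.

## A Proof of Lemma 1

Let $\xi\sim N(0,I)$. Tameness gives $|\Delta F|\le dB^2F$. Since $\mathbb E(\xi\cdot\nabla)^4=3\Delta^2$ and $\mathbb E|\xi|^4=d(d+2)\le3d^2$, it also gives $|\Delta^2F|\le d^2B^4F$. Hence
$$|G/F-1|\le\tfrac14+\tfrac1{64}<\tfrac13 .$$

The function $\log F$ is $B$-Lipschitz, so
$$\frac{F(u)}{F(\theta)}\le e^{B|u-\theta|}\le\exp\Big(\frac{\kappa s}4+\frac{|u-\theta|^2}{4ds}\Big).$$
Using $(1-\frac1{2d})^d\ge\frac12$, we obtain
$$N(u;\theta,sI)\,\frac{F(u)}{F(\theta)}\le\sqrt2\,e^{\kappa s/4}\,N\big(u;\theta,\tfrac{2d}{2d-1}sI\big). \tag{5}$$
The ratio of $g_F$ to the proposal density is therefore at most $\frac43\cdot\frac{16}9\cdot\sqrt2<4$. The proposal has $\mathbb E[1/s]=3\kappa/4$, which gives the bound $3\kappa=12dB^2$.

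It remains to show that $g_F$ has mass one. Put $\phi(s)=\mathbb EF(\theta+\sqrt s\,\xi)$. By polarization, every partial derivative of $F$ of order at most four is bounded by a multiple of $F$, and so grows at most exponentially. The heat equation then gives
$$\phi'(s)=\tfrac12\mathbb E\,\Delta F(\theta+\sqrt s\,\xi),\qquad\phi''(s)=\tfrac14\mathbb E\,\Delta^2F(\theta+\sqrt s\,\xi).$$
By (5), each of $\phi,\phi',\phi''$ is $O(e^{\kappa s/4})$. The function $\psi=e^{-\kappa s}\phi$ satisfies $\psi''=\kappa^2e^{-\kappa s}\,\mathbb EG(\theta+\sqrt s\,\xi)$. Therefore
$$F(\theta)\iint g_F\,du\,ds=\int_0^\infty s\,\psi''(s)\,ds=\psi(0)=F(\theta).\qquad\square$$

## B Proof of Lemma 2

Drop the index $t$. Put $D=\ell-P$, $r=b|\theta-m|$ and $\nu=r^M$. Taylor's theorem gives
$$\rho^M+\nu/2\le D\le\rho^M+3\nu/2. \tag{6}$$

Let $v$ be a unit vector and $1\le j\le4$. Taylor's theorem also gives $|\partial_v^j(\ell-\mathcal T_m\ell)|\le b^M|\theta-m|^{M-j}$. As a polynomial in $h$, $|\theta-m+hv|^M$ is a product of $M$ monic complex linear factors, each of modulus $|\theta-m|$ at $h=0$. Its $j$-th derivative at zero is thus at most $M^j|\theta-m|^{M-j}$ in modulus. Together,
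$$|\partial_v^jD|\le2(Mb)^jr^{M-j}. \tag{7}$$
We also use the elementary bound
$$r^{M-j}\le\rho^{-j}(\rho^M+\nu). \tag{8}$$

Let $W=1-e^{-D}$. From (6), $\rho\le1$ and $1-e^{-h}\ge h/(1+h)$,
$$W\ge\frac{\rho^M+\nu}{3+\nu}.$$
Expand $\partial_v^je^{-D}$ by Faà di Bruno's formula. By (7), a partition with $i$ blocks contributes at most $2e^{-D}(Mb)^jr^{M-j}(2\nu)^{i-1}$. With $h=2\nu$, the sums of $h^{i-1}$ over partitions for $j=1,\dots,4$ are
$$1,\qquad1+h,\qquad1+3h+h^2,\qquad1+7h+6h^2+h^3.$$
Each is at most $(3+h)^{j-1}$. Now (6) and (8) give
$$\frac{|\partial_v^jW|}{W}\le\Big(\frac{Mb}\rho\Big)^j(6+2\nu)^je^{-\nu/2}\le\Big(\frac{9Mb}\rho\Big)^j,$$
because $j\le4$ and $(6+2\nu)e^{-\nu/8}\le16e^{-5/8}<9$.

By the Leibniz rule, tameness constants add under multiplication. So $R=e^\ell W$ is tame with constant $2b+9Mb/\rho\le10Mb/\rho$. $\square$

## C Proof of Theorem 1

(a) The case $M=2$ is (3). For $M\ge4$, the likelihood times the probability of heads is $e^P$. The likelihood times the density of a tails outcome is $R(\theta)g_R(u,s\mid\theta)$, whose logarithm has the form (3). The anchor contributes a quadratic or nothing. The cost bound follows from the rejection sampler of Lemma 1.

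(b) Run steps 1–3 for one particle, without weighting or resampling. We claim that after time $t$, the triple $(x_{0:t},z_{1:t},\theta)$ has its law under the augmented model. This holds at $t=0$. If it holds at $t-1$, then by (1) the conditional law of $\theta$ is $\hat p_{t-1}$, so step 1 preserves the joint law. Steps 2 and 3 then extend it by the model's own conditionals.

The tuple $(x_t,\theta,S,m)$ is thus a Markov chain, and Algorithm 1 is the bootstrap filter for it with potentials $p(y_t\mid x_t)$. By the claim, the law of the chain weighted by these potentials has total mass $p(y_{1:T})$. After normalization, its $(x_T,\theta)$-marginal is the true posterior.

For any Markov chain with positive bounded potentials, the bootstrap filter estimates the total mass without bias. At a fixed horizon, it estimates normalized expectations of bounded functions with mean squared error $O(1/N)$ (Del Moral, 2004, Section 7.4). $\square$

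## D Proofs of Theorems 2 and 4(a)

Consider one step of the construction, with the history and anchor fixed. Write $q$ for the density of the remaining auxiliary variables. Put $V(\theta)=b^2$ if $M=2$, and otherwise
$$V(\theta)=b^{M+2}\rho^{-2}\big(\rho^M+|\theta-m|^M\big).$$

**Lemma 3.** *The divergence $K(\theta,\theta')=D_{KL}\big(q(\cdot\mid\theta)\,\|\,q(\cdot\mid\theta')\big)$ satisfies*
$$K(\theta,\theta')\le C|\theta-\theta'|^2\big(V(\theta)+V(\theta')\big).$$
*The score $\nabla_\theta\log q$ has mean zero and second moment at most $CV(\theta)$.*

*Proof.* We have $K(\theta,\theta')=\mathbb E_\theta[(\ell-Q)(\theta')-(\ell-Q)(\theta)]$. The non-constant coefficients of $Q$ are integrable, by the domination in Lemma 1. We may therefore differentiate in $\theta'$ under the expectation. Since $K$ is minimized at $\theta'=\theta$, its gradient vanishes there, and so the score has mean zero.

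For $M=2$, the Hessian in $\theta'$ is $\nabla^2\ell(\theta')+\mathbb E_\theta[1/s]\,I$, of norm at most $(1+48d)b^2$. For $M\ge4$, it is
$$e^{-D(\theta)}\nabla^2D(\theta')+\big(1-e^{-D(\theta)}\big)\big(\nabla^2\ell(\theta')+\mathbb E_\theta[1/s\mid\text{tails}]\,I\big).$$
The first term has norm at most $CV(\theta')$, by (7) and (8). Lemmas 1 and 2 give $\mathbb E_\theta[1/s\mid\text{tails}]\le Cb^2/\rho^2$, so by (6) the second term has norm at most $CV(\theta)$. As $V$ is convex, Taylor's theorem along the segment from $\theta$ to $\theta'$ gives the bound on $K$.

Finally, $K=\mathbb E_\theta[L-1-\log L]$, where $L=q(z\mid\theta')/q(z\mid\theta)$, and the integrand is nonnegative. Fatou's lemma gives
$$\mathbb E_\theta(\partial_v\log q)^2\le\liminf_{h\to0}2h^{-2}K(\theta,\theta+hv)\le CV(\theta).$$
Sum this over the coordinate directions. $\square$

Write $V_t$ and $K_t$ for these functions at time $t$. Given $\theta$ and $x_{0:T}$, the successive scores are martingale differences, including those of noisy anchors. Their second moments therefore add.

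**Proof of Theorem 4(a).** The case $M=2$ follows at once from Lemma 3. For $M\ge4$, the anchor in use at time $t$ has $m-\theta\sim N(0,\rho^2I)$ with $\rho\le(t/2)^{-1/M}$. Hence
$$\mathbb E[V_t(\theta)\mid\theta,x_{0:T}]\le Cb_t^{M+2}t^{2/M-1}.$$
The anchors themselves contribute
$$\sum_{2^i\le T}d\,2^{2i/M}\le CT^{2/M}\le C\sum_{t\le T}t^{2/M-1}.\qquad\square$$

**Proof of Theorem 2.** Given $x_{0:T}$, draw $\theta'\sim p_T$ independently of $(\theta,z_{1:T})$. Write $\|\cdot\|_n$ for the $L^n$ norm. By (A2), $\|\theta-\theta'\|_n\le C_nT^{-1/2}$.

If $m_t$ is the posterior anchor at time $t$, then $(m_t,x_{0:t-1})$ has the same law as $(\theta,x_{0:t-1})$. So (A2) gives $\|\theta-m_t\|_n\le C_nt^{-1/2}$. By the triangle inequality, a bound of the same form holds for $\theta'-m_t$ when $t\le T$. With (A1) and Cauchy–Schwarz,
$$\|V_t(\theta)\|_2+\|V_t(\theta')\|_2\le Ct^{1-M/2}.$$
For $M=2$ this is just (A1). Summing over $t$ gives $\bar J_T\le C\omega_M(T)$.

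Given $(x_{0:T},z_{1:T})$, we have $\theta\sim\hat p_T$ and $\theta'\sim p_T$. Also $\hat p_T/p_T$ is proportional to $\prod_tq_t(z_t\mid\cdot)$. The expected sum of the two divergences is therefore
$$\mathbb E\log\frac{\hat p_T(\theta)\,p_T(\theta')}{p_T(\theta)\,\hat p_T(\theta')}=\sum_{t\le T}\mathbb E\log\frac{q_t(z_t\mid\theta)}{q_t(z_t\mid\theta')}=\sum_{t\le T}\mathbb EK_t(\theta,\theta').$$
The expectations may be split in this way because each log likelihood ratio has an integrable negative part. By Lemma 3 and Cauchy–Schwarz, the $t$-th term is at most $CT^{-1}t^{1-M/2}$. $\square$

## E Proofs of Theorems 3 and 4(b)

**Lemma 4.** *Let $\ell\in C^{M+1}$ satisfy $|\ell^{(M+1)}|\ge A>0$ on $[\theta_0-a,\theta_0+a]$. Suppose that $q(z\mid\theta)=e^{Q_z(\theta)-\ell(\theta)}$ is a probability density for each $\theta$ in this interval, where each $Q_z$ is a polynomial of degree at most $M$. Let $j(\theta)$ be its Fisher information. Then, for $0<w\le a/2$,*
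$$\eta:=w\int_{\theta_0}^{\theta_0+w}j(\theta)\,d\theta\ \ge\ c_M\min(1,Aaw^M).$$

*Proof.* We may assume $\eta\le1/(8M)$. Put $\theta_i=\theta_0+iw/M$ and $q_i=q(\cdot\mid\theta_i)$ for $0\le i\le M$. Probabilities and expectations are under $q_0$.

*Nearby likelihood ratios.* Let $Y_i=\sqrt{q_i/q_0}-1$. Writing $\sqrt{q_i}-\sqrt{q_0}$ as the integral of $\partial_\theta\sqrt q$ and applying Cauchy–Schwarz gives $\mathbb EY_i^2\le\eta$. Since $\mathbb E(1+Y_i)^2=1$, we also have $|\mathbb EY_i|\le\eta/2$.

Let $\Omega=\{|Y_i|\le1/2\text{ for all }i\}$. Then $\Pr(\Omega^c)\le4M\eta\le1/2$, and Cauchy–Schwarz gives $|\mathbb E[Y_i1_{\Omega^c}]|\le2\sqrt M\,\eta$. On $\Omega$ we have $|\log(1+Y_i)-Y_i|\le Y_i^2$. Hence
$$\big|\mathbb E[1_\Omega\log(q_i/q_0)]\big|\le C\eta. \tag{9}$$

*Extrapolation.* For $\theta_*=\theta_0\pm a$, let $\lambda_i$ be the Lagrange weights that extrapolate from $\theta_0,\dots,\theta_M$ to $\theta_*$. They satisfy $\sum_i\lambda_i=1$ and $\sum_i|\lambda_i|\le C(a/w)^M$. For some $\zeta$ in the interval, the interpolation remainder formula gives
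$$\Gamma:=\sum_i\lambda_i\ell(\theta_i)-\ell(\theta_*)=-\frac{\ell^{(M+1)}(\zeta)}{(M+1)!}\prod_{i=0}^M(\theta_*-\theta_i).$$
The derivative has constant sign. The product has an odd number of factors, so its sign differs between the two choices of $\theta_*$. Choose the one for which $\Gamma>0$. Then $\Gamma\ge cAa^{M+1}$.

Extrapolation is exact for $Q_z$. With $q_*=q(\cdot\mid\theta_*)$, it follows that
$$\log(q_*/q_0)=\Gamma+\sum_i\lambda_i\log(q_i/q_0).$$
Because $q_*$ is a probability density,
$$\mathbb E[1_\Omega\log(q_*/q_0)]\le\mathbb E[1_\Omega(q_*/q_0-1)]\le\Pr(\Omega^c)\le4M\eta.$$
The last two displays and (9) give $\Gamma/2\le C(a/w)^M\eta$. Hence $\eta\ge cAaw^M$. $\square$

**Proof of Theorem 4(b).** Apply Lemma 4 along the given segment, with $z=z_{1:T}$, $\ell=\sum_t\ell_t$, $A=\gamma T$ and $w=T^{-1/M}$. Then use $\eta\le w^2\sup_\theta J_T$. $\square$

**Proof of Theorem 3.** Fix $T$. We may assume $\bar J_T<\infty$. Put
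$$\sigma_t=\partial_1\log q_t(z_t\mid\theta),\qquad U_t=\sum_{i\le t}\sigma_i,\qquad\Lambda_t=\mathbb EU_t^2.$$
Then $\Lambda_T\le\bar J_T$.

*Step 1: information adds.* Fix $x_{0:T}$ and all coordinates of $\theta$ but the first. Almost surely, $\mathbb E[|U_T|\mid\theta,x_{0:T}]$ is locally integrable in that coordinate, because $\mathbb E|U_T|<\infty$ and $p_T$ is positive and continuous.

Write $q_{1:t}=\prod_{i\le t}q_i$. Integrate $\partial_1q_{1:T}$ over an interval of the first coordinate and over $z_{t+1:T}$. By Fubini's theorem,
$$\partial_1q_{1:t}=\int\partial_1q_{1:T}\,dz_{t+1:T}\quad\text{almost everywhere}.$$
This says that $U_t=\mathbb E[U_T\mid\theta,x_{0:T},z_{1:t}]$ for $0\le t\le T$. Hence $\Lambda_t=\sum_{i\le t}\mathbb E\sigma_i^2$.

The same argument, applied to $\int e^{\ell_t}dx_t=1$ and using $\mathbb Eb_t<\infty$, gives $\mathbb E[\partial_1\ell_t(\theta)\mid\theta,x_{0:t-1}]=0$. By (A1),
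$$\mathbb E\Big(\sum_{i\le t}\partial_1\ell_i(\theta)\Big)^2\le Ct. \tag{10}$$

*Step 2: the conditional law is spread out.* Let $f$ be the density of the first coordinate of $\theta$, given $\mathcal H_t$ and the other coordinates. It is positive and $C^1$, with score $\partial_1\log\pi+\sum_{i\le t}\partial_1\ell_i+U_{t-1}$. By (10), its Fisher information $I(f)=\int f'^2/f$ satisfies
$$\mathbb EI(f)\le I_t:=C(t+\Lambda_{t-1}).$$

Call a point $h$ *steep* if $f<f(h)/4$ somewhere on $[h,h+w]$. At such a point, Cauchy–Schwarz gives
$$f(h)/4\le w\int_h^{h+w}\big((\sqrt f)'\big)^2.$$
Integrating over $h$ shows that the steep points have $f$-mass at most $w^2I(f)$.

*Step 3: each step leaks.* By (A1), choose $\beta$ with $\Pr(b_t>\beta)\le\gamma/2$ for all $t$. Put
$$a=\frac{\gamma}{2\beta^{M+2}},\qquad w=\min\Big(\frac a2,\ \sqrt{\frac{\gamma}{4I_t}}\Big).$$
Call the first coordinate of $\theta$ *good* if it is not steep, $b_t\le\beta$, and $|\partial_1^{M+1}\ell_t(\theta)|\ge\gamma$. By (A3) and Step 2, this has probability at least $\gamma/4$.

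Within distance $a$ of a good point we have $|\partial_1^{M+1}\ell_t|\ge\gamma/2$, so Lemma 4 applies to $q_t$. Let $j$ be the Fisher information of $q_t$ in the first coordinate. Then
$$\int fj=\frac1w\int dh\int_h^{h+w}fj\ \ge\ \frac1{4w}\int_{\text{good}}f(h)\Big(\int_h^{h+w}j\Big)dh\ \ge\ c\,w^{M-2}\int_{\text{good}}f.$$
Take expectations and use $w\ge c(t+\Lambda_{t-1})^{-1/2}$. This gives
$$\Lambda_t-\Lambda_{t-1}\ge c\,(t+\Lambda_{t-1})^{1-M/2}.$$

*Step 4: summation.* If $\Lambda_{t-1}\le t$, the increment is at least $c't^{1-M/2}$. Otherwise $\Lambda_t>t\ge\omega_M(t)$. By induction, $\Lambda_t\ge\min(c',1)\,\omega_M(t)$ for all $t\le T$. No constant depends on the augmentation. $\square$

## F Proof of Proposition 1

Constants here may also depend on $\tau$. We have
$$\ell_t(\theta)=\text{const}+x_t\sin(\theta x_{t-1})+\tfrac14\cos(2\theta x_{t-1}),$$
which gives the stated $b_t$. Condition (A1) follows from $|x_t|\le1+|\xi_t|$.

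We use two elementary facts.

1. A normal density with variance one and mean in $[-1,1]$ is bounded below on $[0,1]$ by an absolute constant.
2. For $0<\epsilon<1/2$ and any real $\alpha$, the sets $\{x\in[0,1]:|\cos\alpha x|<\epsilon\}$ and $\{x\in[0,1]:|\sin\alpha x|<\epsilon\min(1,|\alpha|)\}$ have measure at most $C\epsilon$, with $C$ absolute.

*Condition (A3).* Given $\theta$ and $x_{t-1}$, the variable $\ell_t^{(M+1)}(\theta)$ is normal with standard deviation $|x_{t-1}|^{M+1}|\cos(\theta x_{t-1})|$. By the two facts, this standard deviation exceeds some $c>0$ with probability at least $c$, uniformly in $\theta$ and $t$. Whatever its mean, a non-degenerate normal variable exceeds its standard deviation in modulus with probability at least $0.3$. This proves (A3).

*Condition (A2).* We first bound the Hellinger affinity
$$\mathcal A_t(\theta,\theta')=\int\sqrt{p(x_{0:t}\mid\theta)\,p(x_{0:t}\mid\theta')}\,dx_{0:t}.$$
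The geometric mean of the two transition densities from $x$ is a normal density with variance one and mean in $[-1,1]$, multiplied by
$$\exp\big(-\tfrac18(\sin\theta x-\sin\theta'x)^2\big)=\exp\big(-\tfrac12\cos^2\tfrac{(\theta+\theta')x}2\,\sin^2\tfrac{(\theta-\theta')x}2\big).$$
By the two facts, integrating out the last two states produces a factor of at most $1-c\min(1,|\theta-\theta'|^2)$, whatever the preceding state. Iterating,
$$\mathcal A_t(\theta,\theta')\le C\exp\big(-ct\min(1,|\theta-\theta'|^2)\big).$$

Let $t\ge1$. Given $x_{0:t}$, draw $\theta'\sim p_t$ independently of $\theta$, and put $H=\sup p_t$. We have $H\le\int|p_t'|\le\sqrt{I(p_t)}$, so (10) gives $\mathbb EH\le C\sqrt t$. Since $p_t(\theta)p_t(\theta')/H\le\sqrt{p_t(\theta)p_t(\theta')}$,
$$
\begin{aligned}
\mathbb E\big[H^{-1}1_{|\theta-\theta'|>h}\big]
&\le\iint_{|\theta-\theta'|>h}\sqrt{\pi(\theta)\pi(\theta')}\,\mathcal A_t(\theta,\theta')\,d\theta\,d\theta'\\
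&\le C\int_{|u|>h}\exp\Big(-\frac{u^2}{8\tau^2}-ct\min(1,u^2)\Big)du\\
&\le C\int_{|u|>h}e^{-c\sqrt t\,|u|}\,du\ \le\ \frac C{\sqrt t}\,e^{-c\sqrt t\,h}.
\end{aligned}
$$
Cauchy–Schwarz now gives
$$\Pr(|\theta-\theta'|>h)^2\le\mathbb EH\cdot\mathbb E\big[H^{-1}1_{|\theta-\theta'|>h}\big]\le Ce^{-c\sqrt t\,h}.$$
Hence $\mathbb E|\theta-\theta'|^n\le C_nt^{-n/2}$, and Jensen's inequality gives (A2) for $t\ge1$. The case $t=0$ holds because the prior is Gaussian. $\square$
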